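# Dynamically Mixing the Candidate Algorithms with a Horizon-Free Loss in Online Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Zheng and Yu proved that selecting among $K$ candidate online algorithms attains the best candidate's competitive ratio, less $O(Regret_S/T)$. Static regret grows like $\sqrt T$ in the worst case, even if every reward is observed, so this guarantee carries an unbounded additive loss. We remove the dependence on the horizon whenever finished epochs can occasionally be replayed. If each epoch is replayed with probability $q$, our selector attains the ratio of the best *mixture* of candidates with additive loss $O(\sqrt K\min\{\sqrt T,1/q\})$. It needs to know neither this ratio nor $T$. The ratio is optimal, the loss $\Theta(\sqrt K)$ is optimal for every fixed $q>0$, and no bounded loss is possible without replays.**

***Index Terms*—Online optimization, algorithm selection, competitive ratio, online bipartite matching**

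## I. Introduction

Different online algorithms suit different inputs, and input distributions change over time. The Ostasos framework [1] responds by choosing one algorithm from a candidate set $\mathcal A$ in every epoch. Its main result [1, Theorem 1] bounds the competitive ratio from below by
$$\max_{A\in\mathcal A}CR(A)-O(Regret_S/T),\tag{1}$$
where $Regret_S$ is the selector's static regret.

Both terms leave room for improvement. A random mixture of candidates can have a much better ratio than any one of them. Moreover, the definition of competitive ratio in [1] allows an additive loss of $O(1)$, whereas static regret is of order $\sqrt T$ in the worst case. Richer feedback does not remove this order from the regret, so a bounded loss needs a different analysis.

We give such an analysis using *replays*. A replay runs the candidates and the offline optimum on the input of a finished epoch. We assume that this is possible with probability $q$ per epoch. The case $q=0$ is the feedback of [1]. The case $q=1$ arises whenever inputs are fully revealed in hindsight.

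The first contribution is a selector that replaces (1) by
$$\rho^*-O\!\left(\sqrt K\,\min\left\{\frac1{\sqrt T},\frac1{qT}\right\}\right),$$
where $K=|\mathcal A|$ and $\rho^*\ge\max_A CR(A)$ is the ratio of the best mixture. The first branch of the minimum follows from known bandit results [2], [3]. The second is new. For every $q>0$ it makes the selector exactly $\rho^*$-competitive, with no assumption on gaps, on the number of possible inputs, or on how the distributions change.

The second contribution is a set of matching lower bounds, which also show that replays are necessary. The third is an application to online matching.

## II. A Motivating Example

Consider online bipartite matching with two candidates. Greedy matches at once, while Batch waits until the end of the epoch. There are two inputs, each with offline optimum 1.

- In the first, a driver and a passenger share an edge of weight 1 and leave early. Greedy earns 1 and Batch earns 0.
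- In the second, a patient driver first meets a passenger of small weight $\nu$ and later one of weight 1. Greedy earns $\nu$ and Batch earns 1.

The best single ratio is $\nu$. Running Greedy with probability $1/(2-\nu)$ earns $1/(2-\nu)>1/2$ on both inputs.

The selector must learn this mixture without knowing which inputs exist. Estimating average rewards gives accuracy of only about $1/\sqrt T$. A competitive ratio, however, holds on *every* input, so each replay gives an exact linear constraint on the unknown mixture and its ratio. Our selector learns from these constraints at all scales of accuracy at once.

## III. An Optimization Framework

### A. Problem Statement and Preliminaries

A *problem* is a set $X$ of inputs. Each $x\in X$ has a reward vector $\mathbf R_x=(R_{x,A})_{A\in\mathcal A}$ and an offline optimum $OPT_x>0$. We take $K\ge2$.

**Assumption 1.** *For all $x$ and $A$, $0\le R_{x,A}\le OPT_x\le D$.*

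In epoch $t$ the selector picks $A_t$, an input $x_t\sim\mathcal D_t$ is drawn, and the selector earns and observes $R_{x_t,A_t}$. Then, independently with probability $q$, a replay reveals $\mathbf R_{x_t}$ and $OPT_{x_t}$. The selector knows only $K$, $D$ and $q$. Write
$$ALG(T)=\mathbb E\sum_{t\le T}R_{x_t,A_t},\qquad OPT(T)=\mathbb E\sum_{t\le T}OPT_{x_t}.$$
Distributions are fixed in advance unless we call them *adaptive*, in which case $\mathcal D_t$ may depend on everything before epoch $t$.

As in [1], an algorithm is $\rho$-competitive if $ALG(T)\ge\rho\,OPT(T)-O(1)$ for every sequence of distributions. Repeating a point mass shows that $CR(A)=\inf_xR_{x,A}/OPT_x$. With $\Delta$ the probability simplex on $\mathcal A$, define
$$\rho^*=\max_{p\in\Delta}\ \inf_{x\in X}\frac{p\cdot\mathbf R_x}{OPT_x}\ \ge\ \max_{A\in\mathcal A}CR(A).$$
Logarithms are natural, $u_+=\max\{u,0\}$, and $1/0=\infty$.

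### B. Selector Design

A hypothesis $w=(p,\theta)$ consists of a mixture and the ratio claimed for it. It lies in $W=\Delta\times[0,1]\subset\mathbb R^d$, where $d=K+1$. For $k\ge0$, set
$$\varepsilon_k=2^{-k},\qquad a_k=\min\{d/\varepsilon_k,\ \sqrt d/\varepsilon_k^2\},\qquad\sigma_k^2=\varepsilon_k/a_k .$$
Let $\gamma_k$ be the density of $N(0,\sigma_k^2I_d)$, and define
$$S_k=\int_{\mathbb R^d}\max_{w\in W}\gamma_k(z-w)\,dz,\qquad \ell_k(u)=\varepsilon_k\log\frac{\gamma_k(u)}{S_k}=-\frac{a_k}2\|u\|_2^2+\text{const},$$
$$B(w)=\frac1{\sqrt d}\sum_{i=1}^d\log(1+dw_i)-\frac{a_0}2\|w\|_2^2 .$$

Fix a depth $n\ge0$ and a continuous score $f:W\to\mathbb R$. For $z_1,\dots,z_n\in\mathbb R^d$, put
$$g_k(w)=f(w)+B(w)+\sum_{j=1}^k\ell_j(z_j-w).$$
Define functions $V_k^f$ of $(z_1,\dots,z_k)$ by
$$V_n^f=\max_Wg_n,\qquad V_{k-1}^f=\varepsilon_k\log\int e^{V_k^f/\varepsilon_k}\,dz_k.\tag{2}$$
Appendix A shows that they are finite. The *potential* of $f$ is $\Phi_n(f)=V_0^f$.

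For concave $f$, draw $z_1,\dots,z_n$ in order, giving $z_k$ the conditional density $\exp((V_k^f-V_{k-1}^f)/\varepsilon_k)$. Let $\mu_n^f$ be the law of the unique maximizer of $g_n$.

Algorithm 1 starts with a bandit method and then follows Algorithm 2. The latter rewards a hypothesis for the ratio it claims and penalizes it whenever a replay contradicts the claim.

**Algorithm 1: Selection Framework**

1. In the first $\lfloor1/q^2\rfloor$ epochs, run Tsallis-INF [3] on the losses $1-R_{x_t,A}/D$.
2. In each later epoch, draw $A_t$ from the current mixture of Algorithm 2.
3. If such an epoch is replayed, then with probability $OPT_{x_t}/D$ pass $\mathbf R_{x_t}/OPT_{x_t}$ to Algorithm 2.

**Algorithm 2: Multiscale Selector** (parameter $\eta\in(0,1]$)

Set $s=\eta/(84(1+\eta))$, $\alpha=s(1-84s)=s/(1+\eta)$ and $f_0=0$. For $j=1,2,\dots$:

1. Put $\tilde f_j(p,\theta)=f_{j-1}(p,\theta)+\alpha\theta$.
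2. Output $p_j$, the mean of $p$ under $\mu_j^{\tilde f_j}$, and wait for a vector $y_j\in[0,1]^K$.
3. Put $h_j(p,\theta)=(\theta-p\cdot y_j)_+$ and $f_j=\tilde f_j-sh_j$.

All these scores are continuous and concave.

### C. Theoretical Analysis

The analysis rests on the following property, proved in Appendix A.

**Property 1.** *Let $f$ be continuous and concave, and let $w\sim\mu_n^f$.*

*(i) $\Phi_{n+1}(f)\le\Phi_n(f)$, and $\Phi_n(f)-\Phi_0(0)\ge\max_Wf-42\sqrt d$.*

*(ii) For every continuous $F$, $\ \Phi_n(f)-\Phi_n(f-F)\le\mathbb EF(w)$.*

*(iii) If $h\ge0$ is 1-Lipschitz for $\|\cdot\|_1$ and $0<s\le1/84$, then*
$$\Phi_n(f)-\Phi_n(f-sh)\ge s(1-84s)\,\mathbb Eh(w)-2s^22^{-n}.$$

Part (iii) is the key. Up to a summable error, the potential falls in proportion to the expected violation, however small that violation is.

**Theorem 1.** *There is an absolute constant $c\le2\cdot10^4$ such that the following holds for every $q\in[0,1]$, every problem, all (possibly adaptive) distributions and every $T$. With $\eta=1$, Algorithm 1 satisfies*
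$$ALG(T)\ \ge\ \rho^*\,OPT(T)-cD\sqrt K\min\{\sqrt T,1/q\}.\tag{3}$$
*More generally, with any $\eta\in(0,1]$ it satisfies, for all $(p,\theta)\in W$,*
$$ALG(T)\ge\theta\,OPT(T)-(1+\eta)\,\mathbb E\sum_{t\le T}(\theta\,OPT_{x_t}-p\cdot\mathbf R_{x_t})_+-\frac{cD\sqrt K}\eta\min\{\sqrt T,1/q\}.\tag{4}$$

*Proof.* We first analyze Algorithm 2 on an arbitrary sequence $y_1,y_2,\dots$. Each $h_j$ is nonnegative and 1-Lipschitz for $\|\cdot\|_1$. Parts (ii) and (iii) of Property 1, applied to $\tilde f_j$, give
$$\Phi_j(\tilde f_j)-\Phi_j(f_{j-1})\le\alpha\,\mathbb E\theta,\qquad\Phi_j(\tilde f_j)-\Phi_j(f_j)\ge\alpha\,\mathbb Eh_j-2s^22^{-j}.$$
Subtract the second inequality from the first. Since $\theta-h_j\le p\cdot y_j$ and $\Phi_j(f_{j-1})\le\Phi_{j-1}(f_{j-1})$,
$$\Phi_j(f_j)-\Phi_{j-1}(f_{j-1})\le\alpha\,p_j\cdot y_j+2s^22^{-j}.$$
Sum over $j\le N$, apply part (i), and divide by $\alpha\ge\eta/336$. For every $N$ and every fixed $(p,\theta)$,
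$$\sum_{j\le N}\big[\theta-(1+\eta)(\theta-p\cdot y_j)_+-p_j\cdot y_j\big]\le\frac{42\sqrt d+2s^2}\alpha\le\frac{18000\sqrt K}\eta.\tag{5}$$

Now put
$$u_t=\theta\,OPT_{x_t}-(1+\eta)(\theta\,OPT_{x_t}-p\cdot\mathbf R_{x_t})_+\ \le\ p\cdot\mathbf R_{x_t},$$
and let $T_0=\min\{T,\lfloor1/q^2\rfloor\}$. For possibly adaptive losses in $[0,1]$, the expected regret of Tsallis-INF to each fixed arm after $T_0$ rounds is at most $4\sqrt{KT_0}+1$ [3, Theorem 1]. Hence
$$\mathbb E\sum_{t\le T_0}(u_t-R_{x_t,A_t})\le5D\sqrt K\min\{\sqrt T,1/q\}.$$

If $T>T_0$, then $\min\{\sqrt T,1/q\}=1/q$. For $t>T_0$, let $p^{(t)}$ be the mixture used in epoch $t$, and let $I_t$ indicate that a vector is passed to Algorithm 2. By (5), on every run,
$$\sum_{T_0<t\le T}I_t\,\frac{u_t-p^{(t)}\cdot\mathbf R_{x_t}}{OPT_{x_t}}\le\frac{18000\sqrt K}\eta .$$
Given the past and $x_t$, the mean of $I_t$ is $q\,OPT_{x_t}/D$ and the mean of $R_{x_t,A_t}$ is $p^{(t)}\cdot\mathbf R_{x_t}$. Therefore
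$$\mathbb E\sum_{T_0<t\le T}(u_t-R_{x_t,A_t})\le\frac{18000D\sqrt K}{\eta q}.$$
Adding the two parts proves (4). For (3), take an optimal mixture $p$ and $\theta=\rho^*$, so that every positive part vanishes. □

**Remark:** If rewards are at least $C>0$, as assumed in [1], dividing (3) by $OPT(T)\ge CT$ gives the ratio stated in Sec. I. Inequality (4) adds robustness: rare inputs on which a mixture misses its target are charged only $1+\eta$ times their shortfall.

The next theorem shows that (3) is sharp. Call $\rho^*OPT(T)-ALG(T)$ the *deficit*.

**Theorem 2.** *Let $K\ge4$ and fix any selector.*

*(a) On every problem and for every $\rho>\rho^*$, there is a fixed distribution under which $\rho\,OPT(T)-ALG(T)$ grows linearly in $T$.*

*(b) For every $q\in[0,1]$ and $T\ge K$, some problem and sequence of distributions force a deficit of $\Omega\big(D(\sqrt K+\min\{\sqrt T,1/q\})\big)$.*

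*(c) For every $q>0$, some problem, horizon and adaptive distributions force a deficit of $\Omega(D\sqrt K/q)$.*

The proof is in Appendix B.

**Remark:** By (b), the loss in (3) is optimal in $K$ for fixed $q>0$, and optimal in $T$ and $q$ for fixed $K$. In particular, the feedback of [1] cannot give a bounded loss. By (c), the product $\sqrt K/q$ is optimal against adaptive distributions.

If we keep the weaker benchmark of (1), a simpler rule gives a smaller loss.

**Theorem 3.** *For $q>0$, some selector satisfies $ALG(T)\ge\max_ACR(A)\cdot OPT(T)-D(1+\log K)/q$ for all $T$.*

*Proof.* Omit line 1 of Algorithm 1. Let $m_{j,i}=\min\{1,y_{1,i},\dots,y_{j,i}\}$, and replace Algorithm 2 by $p_{j,i}=e^{jm_{j-1,i}}/\tilde Z_j$, where $\tilde Z_j$ normalizes. Put $Z_j=\sum_ie^{jm_{j,i}}$.

Jensen's inequality gives $\log(\tilde Z_j/Z_{j-1})\le p_j\cdot m_{j-1}$. Since $e^{-ju}\le1-u+e^{-j}$ on $[0,1]$, we also have $\log(Z_j/\tilde Z_j)\le-p_j\cdot(m_{j-1}-m_j)+e^{-j}$. Summing, and using $m_j\le y_j$,
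$$N\max_ACR(A)\le\log Z_N\le\log K+1+\sum_{j\le N}p_j\cdot y_j.$$
Take expectations as in the proof of Theorem 1. □

## IV. Applying the Selector to Online Matching

Consider the generalized online bipartite matching problem of [1], with unmatched vertices discarded at the end of each epoch. Take $K$ deterministic candidates, such as Batch with several batch sizes and trained networks with frozen weights. A replay requires the epoch's arrivals, durations and edge weights. The offline optimum is then a maximum-weight matching. Theorem 1 gives the following.

**Corollary 1.** *Suppose that at most $m$ pairs can be matched per epoch, edge weights lie in $[0,e_{\max}]$, and $q>0$. Then Algorithm 1 with $\eta=1$ is $\rho^*$-competitive, with additive loss $O(m\,e_{\max}\sqrt K/q)$ at every horizon.*

**Remark:** Here $\rho^*$ is a worst case over inputs. The bound for Batch in [1, Theorem 4] is an average over random durations, so it need not bound $\rho^*$ from below. In such a model the applicable statement is (4).

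## V. Related Work

**Combining online algorithms:** Blum and Burch [4] combine candidates by simulating all of them, and lose a factor $1+\epsilon$ in the ratio. Daniely and Mansour [5] obtain competitiveness together with low regret. Bandit selectors have regret of order $\sqrt{KT}$ [3], and [6] adapts to an unknown number of switches. That a no-regret learner approaches the mixed value of a game is classical [2]. Learning from randomly sampled full observations comes from label-efficient prediction [7].

**Regret against the value of a game:** Our deficit is a form of Nash regret. Maiti, Jamieson and Ratliff [8] and Zhang [9] prove polylogarithmic bounds for finite games with observed opponent actions. Ito et al. [10] prove logarithmic bounds against the pure maximin value. These works allow noisy payoffs, so their models are incomparable with ours. Their general bounds depend on the game and grow with $T$, whereas (3) is uniform over all problems.

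**Horizon-free online learning:** If $\rho^*$ were known, our task would be realizable online learning, for which Daskalakis and Golowich [11] give proper learners with polylogarithmic factors in $T$. Horizon-free bounds are known for contextual search [12] and inverse linear optimization [13], [14]. The closest work is Sakaue's small-loss analysis of online convex optimization [15]. These horizon-free bounds are Euclidean. Our losses have Euclidean Lipschitz constant of order $\sqrt K$, so even this constant times the Gaussian width of the simplex gives $\sqrt{K\log K}$. Theorem 1 reaches the optimal order $\sqrt K$ and does not need the target ratio.

**Techniques:** Multiscale volume potentials appear in [12], and nested exponential weights in [16]. The normalizer $S_k$ is the Gaussian Shtarkov integral, or Wills functional [17]. Lemma 3 adapts the infimum-convolution argument of Maurey [18] and of Bobkov and Ledoux [19] to nested integrals. The score in Algorithm 2 has the Rockafellar–Uryasev form [20], and adding its known part in advance is an optimistic update [21]. The Hadamard construction in Appendix B is a standard shattering argument.

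## VI. Conclusion

With any positive replay rate, the regret term in the Ostasos guarantee can be replaced by an additive constant of optimal order in $K$, at the best ratio that any selector can reach. The result is information-theoretic: we have not optimized $c$, and we do not claim that the integrals in (2) can be computed efficiently. Finding an efficient selector remains open, as does the exact joint dependence on $K$ and $q$ for non-adaptive distributions.

## Appendix

### A. Proof of Property 1

**Part (i).** Backward induction on $k$ gives
$$\max_Wg_k-\sum_{j=k+1}^n\varepsilon_j\log S_j\ \le\ V_k^f\ \le\ \max_Wg_k.\tag{6}$$
For the upper bound, use $\max g_k\le\max g_{k-1}+\max_w\ell_k(z_k-w)$ and the definition of $S_k$. For the lower bound, evaluate $g_k$ at a maximizer of $g_{k-1}$ and use $\int\gamma_k=1$. In particular, all $V_k^f$ are finite. The upper bound at depth $n+1$ and level $k=n$ gives $\Phi_{n+1}(f)\le\Phi_n(f)$.

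Next we bound $S_k$. Every $w\in W$ satisfies $w\ge0$ and $\|w\|_1\le2$. So for any $\lambda>0$,
$$\gamma_k(z-w)\le e^{2\lambda/\sigma_k}\,e^{-\lambda\sum_iw_i/\sigma_k}\,\gamma_k(z-w).$$
Maximize the right side over each $w_i\ge0$ separately. In one dimension, $\sup_{u\ge0}e^{-\lambda u-(z-u)^2/2}$ equals $e^{-z^2/2}$ for $z\le\lambda$, and $e^{-\lambda^2/2-\lambda(z-\lambda)}$ otherwise. Integrating gives
$$\log S_k\le\frac{2\lambda}{\sigma_k}+d\log\Big(1+\frac{e^{-\lambda^2/2}}\lambda\Big).$$
Put $M=\varepsilon_k\sqrt d$, so that $d\sigma_k=\max\{M,M^{3/2}\}$.

- If $M\le1$, take $\lambda=M$. Then $\varepsilon_k\log S_k\le\sqrt d\,M(2+\log(2/M))$. These terms sum to at most $(4+4\log2)\sqrt d<7\sqrt d$.
- If $M>1$, take $\lambda=M^{1/4}$ and use $\lambda^4e^{-\lambda^2/2}\le3$. Then $\varepsilon_k\log S_k\le5\sqrt d\,M^{-1/4}$. These terms sum to at most $5\sqrt d/(1-2^{-1/4})<32\sqrt d$.

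Finally, $a_0=\sqrt d$ gives $-\sqrt d\le B\le\sqrt d\log3$ on $W$, and $\Phi_0(0)=\max B$. Together with (6) at $k=0$, this proves (i).

**Part (ii).** From now on fix $n$ and a concave $f$. Let $\mathbb E_k$ and $\mathbb P_k$ refer to the sampling process of $\mu_n^f$, conditioned on $z_1,\dots,z_k$. Functions on $W$ are evaluated at the sampled maximizer $w$. For continuous $F$, put $\Lambda_k(F)=V_k^f-V_k^{f-F}$. By (2),
$$\Lambda_{k-1}(F)=-\varepsilon_k\log\mathbb E_{k-1}e^{-\Lambda_k(F)/\varepsilon_k}.\tag{7}$$
Part (ii) is the case $k=0$ of the next lemma.

**Lemma 1.** *For $0\le k\le n$, $\ \Lambda_k(F)\le-\varepsilon_k\log\mathbb E_ke^{-F/\varepsilon_k}\le\mathbb E_kF$.*

*Proof.* The second inequality is Jensen's. For $k=n$, the first follows from $V_n^{f-F}\ge g_n(w)-F(w)$. If it holds for $k$, then (7) gives
$$\Lambda_{k-1}(F)\le-\varepsilon_k\log\mathbb E_{k-1}e^{-F/\varepsilon_k}.$$
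By monotonicity of $L^r$ norms, replacing $\varepsilon_k$ with the larger $\varepsilon_{k-1}$ can only increase the right side. □

**Part (iii).** We need three more lemmas.

**Lemma 2.** *For $0\le k\le n$ and $v,v'\in W$,*
$$g_k(v)+g_k(v')+\frac{\|v-v'\|_1^2}{8\varepsilon_k}\le2g_k\Big(\frac{v+v'}2\Big).$$

*Proof.* The function $g_k$ is the sum of a concave function, the logarithmic part of $B$, and a quadratic with Hessian $-a_kI$. At a point $w\in W$, the last two together have Hessian $-\mathrm{diag}(\beta_i)$, where
$$\beta_i=\frac{d^{3/2}}{(1+dw_i)^2}+a_k.$$
If $a_k=d/\varepsilon_k$, then $\sum_i1/\beta_i\le\varepsilon_k$. Otherwise $a_k=\sqrt d/\varepsilon_k^2$, and the AM–GM inequality gives $1/\beta_i\le\varepsilon_k(1+dw_i)/(2d)$, so $\sum_i1/\beta_i\le3\varepsilon_k/2$.

In both cases Cauchy–Schwarz gives $\sum_i\beta_iu_i^2\ge\|u\|_1^2/(2\varepsilon_k)$ for all $u$. Thus $g_k$ is $1/(2\varepsilon_k)$-strongly concave for $\|\cdot\|_1$, which implies the claim. □

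We use the Prékopa–Leindler inequality (see [19]) in the following form. If $\varphi,\psi,\chi\ge0$ are measurable on $\mathbb R^d$ and $\varphi(z)\psi(z')\le\chi(\frac{z+z'}2)^2$ for all $z,z'$, then $\int\varphi\int\psi\le(\int\chi)^2$.

**Lemma 3.** *Let $F,G$ be continuous, with $G(v)\le F(v')+\|v-v'\|_1^2/(8\varepsilon_k)$ for all $v,v'\in W$. Then $\Lambda_k(F)\ge\mathbb E_kG$.*

*Proof.* Fix $z_1,\dots,z_k$. By Lemma 2,
$$(g_k+G)(v)+(g_k-F)(v')\le2g_k\Big(\frac{v+v'}2\Big).$$
Each $\ell_j(z_j-v)$ is jointly concave in $(z_j,v)$. So for any two values $\mathbf z,\mathbf z'$ of $(z_{k+1},\dots,z_n)$,
$$V_n^{f+G}(\mathbf z)+V_n^{f-F}(\mathbf z')\le2V_n^f\Big(\frac{\mathbf z+\mathbf z'}2\Big).$$
If this inequality holds at a level $j>k$, divide it by $\varepsilon_j$, exponentiate, and apply Prékopa–Leindler in $z_j$. By (2), it then holds at level $j-1$. We arrive at $V_k^{f+G}+V_k^{f-F}\le2V_k^f$, that is, $\Lambda_k(F)\ge-\Lambda_k(-G)$. Lemma 1 gives $-\Lambda_k(-G)\ge\mathbb E_kG$. □

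**Lemma 4.** *Let $h\ge0$ be 1-Lipschitz for $\|\cdot\|_1$, and let $s>0$.*

*(a) $\Lambda_k(sh)\ge s\,\mathbb E_kh-2s^2\varepsilon_k$.*

*(b) If $\mathbb P_k(h>\varepsilon_k)\le1/2$, then $\mathbb E_kh^2\le20\,\mathbb E_k\min\{h,\varepsilon_k\}^2$.*

*Proof.* For (a), apply Lemma 3 with $F=sh$ and $G=sh-2s^2\varepsilon_k$. Its hypothesis holds because $sr\le2s^2\varepsilon_k+r^2/(8\varepsilon_k)$ for all $r$.

For (b), let $u=(h-\varepsilon_k)_+$ and $\lambda>0$. Take $F=\lambda u^2$ and $G=u^2/(8\varepsilon_k+1/\lambda)$. The hypothesis of Lemma 3 follows from $u(v)\le u(v')+\|v-v'\|_1$ and Cauchy–Schwarz. Lemmas 3 and 1 give
$$\frac{\mathbb E_ku^2}{8\varepsilon_k+1/\lambda}\le\Lambda_k(F)\le-\varepsilon_k\log\mathbb P_k(h\le\varepsilon_k).$$
Let $\lambda\to\infty$, and use $-\log(1-r)\le3r/2$ on $[0,1/2]$. This yields
$$\mathbb E_ku^2\le12\,\varepsilon_k^2\,\mathbb P_k(h>\varepsilon_k)\le12\,\mathbb E_k\min\{h,\varepsilon_k\}^2 .$$
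Since $h=\min\{h,\varepsilon_k\}+u$ and $(1+\sqrt{12})^2<20$, Minkowski's inequality finishes the proof. □

To prove (iii), define
$$Y_k=(s-4s^2)h-20s^2\sum_{j=k}^{n-1}\frac{\min\{h,\varepsilon_j\}^2}{\varepsilon_j}.$$
In the sum, the terms with $\varepsilon_j\le h$ total at most $2h$, and so do those with $\varepsilon_j>h$. Hence
$$0\le s(1-84s)h\le Y_k\le sh.$$
We show by backward induction that
$$\Lambda_k(sh)\ge\mathbb E_kY_k-2s^2\varepsilon_n.\tag{8}$$
For $k=n$, this follows from Lemma 4(a). Now let $k<n$, assume (8) for $k+1$, and fix $z_1,\dots,z_k$.

If $\mathbb P_k(h>\varepsilon_k)>1/2$, then $\varepsilon_k\le2\mathbb E_kh$. Lemma 4(a) gives $\Lambda_k(sh)\ge(s-4s^2)\mathbb E_kh\ge\mathbb E_kY_k$.

Otherwise put $Y=\mathbb E_{k+1}Y_{k+1}$. Then $Y\ge0$, and $\mathbb E_kY^2\le s^2\mathbb E_kh^2$ by Jensen's inequality. Use (7), then $e^{-r}\le1-r+r^2/2$ for $r\ge0$, and then Lemma 4(b) with $2\varepsilon_{k+1}=\varepsilon_k$:
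$$\begin{aligned}\Lambda_k(sh)+2s^2\varepsilon_n&\ge-\varepsilon_{k+1}\log\mathbb E_ke^{-Y/\varepsilon_{k+1}}\ \ge\ \mathbb E_kY-\frac{\mathbb E_kY^2}{2\varepsilon_{k+1}}\\&\ge\mathbb E_kY_{k+1}-\frac{20s^2\,\mathbb E_k\min\{h,\varepsilon_k\}^2}{\varepsilon_k}\ =\ \mathbb E_kY_k .\end{aligned}$$
This proves (8), and the case $k=0$ gives (iii). □

### B. Proof of Theorem 2

**Part (a).** For every $p\in\Delta$, some $x$ satisfies $p\cdot\mathbf R_x<\rho\,OPT_x$.  By compactness, finitely many inputs suffice for all $p$. The minimax theorem then gives a distribution on these inputs with $\max_A\mathbb E[R_{x,A}-\rho\,OPT_x]<0$. Use it in every epoch.

**Construction for (b) and (c).** By scaling, take $D=4$. Let $n$ be a power of two with $4n\le K$, and let $H\in\{\pm1\}^{n\times n}$ satisfy $HH^\top=nI$. Index $4n$ candidates by $(i,e,e')$, with $1\le i\le n$ and $e,e'\in\{\pm1\}$. Any remaining candidates copy the first. For a uniformly random $\xi\in\{\pm1\}^n$, the problem has these inputs:

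- two *quiet* inputs $b=\pm1$, with rewards $(3+e'b)/2$ and optimum $3$;
- $n$ *active* inputs $j$, with rewards $(3+e\xi_jH_{ji})/2$ and optimum $3+n^{-1/2}$.

The vector $u=n^{-3/2}H^\top\xi$ satisfies $Hu=n^{-1/2}\xi$ and $\|u\|_1\le\sqrt n\|u\|_2=1$. Give weight $|u_i|/2$ to each of the candidates $(i,\operatorname{sign}u_i,\pm1)$, and spread the remaining weight uniformly over the $4n$ candidates. This mixture earns half the optimum on every input, so $\rho^*\ge1/2$.

A *$j$-epoch* presents active input $j$ with probability $\delta$, and a uniformly random quiet input otherwise. If $(i,e,e')$ is chosen, the expected deficit of this epoch is at least
$$\frac\delta2\left(n^{-1/2}-e\xi_jH_{ji}\right).\tag{9}$$
An epoch with a uniformly random quiet input has nonnegative expected deficit. It suffices to bound the deficit averaged over $\xi$.

Suppose that $\delta\le1/2$ and that $\xi_j$ has so far been used only in $\tau$ such $j$-epochs. Let $\mathcal E$ be the event that none of them was both active and replayed. It is independent of $\xi$ and has probability at least $1-q\delta\tau$.

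Given $\mathcal E$, replayed epochs carry no information about $\xi_j$. Every other $j$-epoch shows a reward that equals 2 with probability $(1\pm\delta)/2$. It contributes at most $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ to the relative entropy between the histories under $\xi_j=1$ and $\xi_j=-1$. By the chain rule and Pinsker's inequality, the next choice satisfies
$$\mathbb E[e\xi_jH_{ji}\mid\mathcal E]\le2\delta\sqrt\tau.\tag{10}$$

**Part (b).** First take $n>K/8$. Present each active input once, followed by random quiet inputs. The sign $\xi_j$ is independent of the choice in epoch $j$, so (9) with $\delta=1$ gives a total deficit of at least $\sqrt n/2$.

Next take $n=1$, and make all $T$ epochs $1$-epochs with $\delta=\min\{\sqrt T,1/q\}/(6T)$. By (10), in every epoch
$$\mathbb E[e\xi_1H_{11}]\le q\delta T+2\delta\sqrt T\le1/2.$$
The deficit is therefore at least $T\delta/4=\min\{\sqrt T,1/q\}/24$. The larger of the two bounds proves (b).

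**Part (c).** Take $n>K/8$, $L=\lceil4n/q^2\rceil$ and $\delta=1/(2qL)$. Use $n$ stages of $L$ epochs each. Stage $j$ presents $j$-epochs until an active one is replayed, and random quiet inputs afterwards.

Each epoch of stage $j$ is a $j$-epoch with probability at least $1-q\delta L=1/2$. Conditioned on this, the right side of (10) is at most $1/(2\sqrt n)$. By (9), the total deficit is at least
$$nL\cdot\frac12\cdot\frac\delta2\cdot\frac1{2\sqrt n}=\frac{\sqrt n}{16q}.\qquad\square$$
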